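\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\iunit}{{\mathfrak i}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bX}{\mathbf X}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Geometric means of Toeplitz matrices with rational symbols:\\
sharp rank of the correction and reduction to small matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
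We study the difference between a mean of $p$ positive definite Toeplitz matrices, finite or semi-infinite, and the Toeplitz matrix associated with the mean of their symbols. We consider positive scalar rational symbols of total degree $d$, each varying on the unit circle by a factor at most $\kappa\ge2$. The mean is any operator mean that is monotone, congruence invariant and compatible with direct sums, for instance the ALM, the NBMP or the Karcher mean.

We prove that, to relative accuracy $\epsilon\le1/2$, this difference has rank $O(d\log\kappa\log(1/\epsilon))$, with a constant independent of the mean, of $p$ and of the size of the matrices. For semi-infinite matrices and means of geometric type this order is optimal, and the worst-case rank is asymptotic to $\frac{d}{4\pi^2}\log\kappa\log(1/\epsilon)$ as $\epsilon\to0$ and then $\kappa\to\infty$. We also prove that the difference can be recovered, to relative accuracy $\epsilon$, from the symbols and from a single mean of $p$ explicit matrices of size $O(d\log\kappa\log(1/\epsilon))$. In particular, in exact arithmetic, the Karcher mean of semi-infinite banded Toeplitz matrices can be approximated at a cost polynomial in $p$, the bandwidth, $\log\kappa$ and $\log(1/\epsilon)$.
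\end{abstract}

\section{Introduction}

The geometric mean of two positive definite matrices has several extensions to $p\ge3$ matrices. The best known are the ALM mean \cite{alm}, the NBMP mean \cite{bmp,nak} and the Karcher mean, and all of them are defined for operators as well \cite{nak,ll}. In signal processing the matrices to be averaged are often covariance matrices of stationary processes, hence Toeplitz. For autoregressive and moving average processes their symbols are rational.

A geometric mean of Toeplitz matrices is in general not Toeplitz. Bini, Iannazzo and Meng \cite{bim} proved that, for continuous positive symbols, each of the three means of the semi-infinite matrices $T(a_1),\ldots,T(a_p)$ has the form
\[
G=T(g)+K,\qquad g=(a_1\cdots a_p)^{1/p},
\]
with $K$ compact. For $n\times n$ matrices, Ferri, Loi, Serra-Capizzano and Tento \cite{flst} have recently shown, in a much wider setting, that the correction $K$ of the Karcher mean is the sum of a matrix of rank $o(n)$ and a matrix of norm $o(1)$.

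These results do not say how many parameters are needed to represent $K$, nor how to find them efficiently. In the experiments of \cite{bim}, performed with the quasi-Toeplitz arithmetic of \cite{bmr}, the numerical rank of the ALM correction takes the values $17$, $30$, $44$ as the minimum of the symbols is divided twice by ten, while the computing time grows from $25$ to $1800$ seconds. The symbol $g$ is obtained almost for free, and \cite{bim} leaves open the problem of using it to speed up the computation of $K$.

For $p=2$ the mean is expressed by a matrix function, and rank bounds can be derived from the rational approximation of $x^{1/2}$, in the manner of \cite{bt,bcks}. Methods that exploit the structure of the symbol are known for square roots \cite{ckm,bm}, and rational Krylov methods are known for linear quasi-Toeplitz equations \cite{rob}. For $p\ge3$ the means are defined by nonlinear iterations or equations. Following the rank along an iteration is of little use, since the bound is multiplied at each step.

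In this paper we answer both questions for rational symbols. We use only three properties of the mean: monotonicity, congruence invariance and compatibility with direct sums. Let the symbols have total degree $d$, and let $\max a_i\le\kappa\min a_i$ on the unit circle. Theorem~\ref{thm:rank} states that, to relative accuracy $\epsilon$, the rank of $K$ is at most
\[
\tfrac d2\log_2(8\kappa)\log_2(288/\epsilon)
\]
for semi-infinite matrices, and at most twice as much for matrices of any finite size. For fixed $p$ and $\kappa$, and $\epsilon\to0$, the semi-infinite bound improves to $(1+o(1))\frac{d}{4\pi^2}\log(16\kappa)\log(1/\epsilon)$. Theorem~\ref{thm:lower} shows that, for any mean of geometric type, neither the order nor the constant $1/(4\pi^2)$ can be improved.

Theorem~\ref{thm:red} turns the estimate into a formula. One forms certain Schur complements of the given matrices, of size $O(d\log\kappa\log(1/\epsilon))$, and takes their mean. A further Schur complement of this mean, minus the corresponding Schur complement of $T(g)$, gives $K$ to relative accuracy $\epsilon$. The formula also applies to quasi-Toeplitz matrices with finitely supported corrections. It requires no iteration on large matrices and no low-rank compression.

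The proofs have two ingredients. The first is that a mean is a minimum of weighted least squares problems, an idea taken from P\'alfia's multivariate L\"owner theorem \cite{pal}. The second, which is our main tool, is that the solution of a least squares problem depending on $p$ weights in $[1,\kappa]$ can be approximated by a rational function of degree $O(\log\kappa\log(1/\epsilon))$ in each weight, whose poles depend neither on the problem nor on $p$.

Section~\ref{sec:prel} fixes the notation and collects the properties of means that we need. Section~\ref{sec:rat} contains the rational approximation results. The upper and lower bounds on the rank are proved in Section~\ref{sec:rank}. Section~\ref{sec:comp} gives the reduction formula and the algorithm for semi-infinite matrices, and Section~\ref{sec:fin} treats finite matrices. Some open problems are listed in Section~\ref{sec:conc}.

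\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

Hilbert spaces are complex and separable, and operators are bounded. We write $A[x]=\langle Ax,x\rangle$, and we call $A$ positive definite if $A\ge\gamma I$ for some $\gamma>0$. For $A\ge0$ and a closed subspace $\cU$, the Schur complement, or shorted operator \cite{at}, is the operator $A/\cU\ge0$ defined by
\[
(A/\cU)[x]=\inf_{u\in\cU}A[x+u].
\]
It vanishes on $\cU$, and we identify operators on $\cU^\perp$ with their extensions by zero. If $A$ is positive definite, the infimum is attained and $A/\cU$ is positive definite on $\cU^\perp$.

We denote by $\iunit$ the imaginary unit, by $\T$ the unit circle, and by $\int_\T$ the integral with respect to normalized arc length. For finite $n$, let $\cH_n\subset L^2(\T)$ be the span of $1,z,\ldots,z^{n-1}$, and let $\cH_\infty=H^2$ be the Hardy space. For $n\le\infty$ and a real continuous function $a$ on $\T$, the Toeplitz matrix $T_n(a)$ is the operator on $\cH_n$ such that
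\[
T_n(a)[x]=\int_\T a|x|^2 .
\]
We set $T(a)=T_\infty(a)$. The convention of \cite{bim} corresponds to replacing $a(z)$ with $a(1/z)$. We let $\nu=1$ if $n=\infty$ and $\nu=2$ if $n$ is finite.

\subsection{Means of operators}

By a \emph{mean} of $p\ge2$ variables we understand a map $M$ that assigns a positive definite operator $M(\bA)$ on $\cH$ to each tuple $\bA=(A_1,\ldots,A_p)$ of positive definite operators on any Hilbert space $\cH$, in such a way that
\begin{itemize}
\item[(M1)] $M(\bA)\le M(\bB)$ if $A_i\le B_i$ for all $i$;
\item[(M2)] $M(C^*\bA C)=C^*M(\bA)C$ for every invertible $C:\cH'\to\cH$;
\item[(M3)] $M(\bA\oplus\bB)=M(\bA)\oplus M(\bB)$.
\end{itemize}
The mean is of \emph{geometric type} if $M(c_1,\ldots,c_p)=c_1^{w_1}\cdots c_p^{w_p}$ for positive scalars, where $w_i>0$ and $\sum_iw_i=1$.

These properties hold for the weighted geometric mean of two operators \cite{ka}, and are preserved by compositions and by positive definite norm limits. Hence they hold for the ALM and NBMP means and their weighted versions. For the Karcher mean, that is, the unique positive definite solution of $\sum_iw_i\log(X^{-1/2}A_iX^{-1/2})=0$, properties (M1) and (M2) are proved in \cite{ll}, and (M3) follows from uniqueness.

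By (M2) we have $M(c\bA)=cM(\bA)$ for $c>0$. Thus, if $e^{-\eta}A_i\le B_i\le e^\eta A_i$ for all $i$, the same inequalities hold for the means. In particular $M$ is norm continuous. The next lemma is standard, and we include a proof for completeness.

\begin{lemma}\label{lem:tr}
Let $M$ be a mean.
\begin{enumerate}
\item[{\rm(i)}] If $\bA$ and $\bX$ are positive definite tuples on $\cH$ and $\cH'$, and $Y:\cH'\to\cH$ satisfies $Y^*A_iY\le X_i$ for all $i$, then $Y^*M(\bA)Y\le M(\bX)$.
\item[{\rm(ii)}] $M$ is jointly concave.
\item[{\rm(iii)}] If the $A_i$ commute, then $M(\bA)$ is obtained by functional calculus from the scalar function $M(c_1,\ldots,c_p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C(x,y)=(x+Yy,y)$ on $\cH\oplus\cH'$, and let $\eta>0$. Since $A_i[x+Yy]\le(1+\eta^{-1})A_i[x]+(1+\eta)X_i[y]$, we have
\[
C^*(A_i\oplus\eta X_i)C\le(1+\eta^{-1})A_i\oplus(1+2\eta)X_i .
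\]
Applying $M$ and evaluating at $(0,y)$ gives $M(\bA)[Yy]\le(1+2\eta)M(\bX)[y]$, whence (i). Part (ii) follows from (i) applied to $\bA\oplus\bB$ and $Yx=(\sqrt t\,x,\sqrt{1-t}\,x)$.

For (iii), assume first that $A_i=c_iI$, and let $x$ be a unit vector. Part (i), applied to $x:\C\to\cH$ and to its adjoint, gives $M(\bA)[x]=M(c_1,\ldots,c_p)$. Tuples with finite joint spectrum are covered by (M3), and the general case follows by continuity.
\end{proof}

Let $a_1,\ldots,a_p$ be positive continuous symbols, and set
\[
g(z)=M(a_1(z),\ldots,a_p(z)).
\]
By (iii), the mean of the multiplication operators by $a_i$ on $L^2(\T)$ is the multiplication by $g$. Applying (i) to the inclusion $\cH_n\subset L^2(\T)$ we get
\begin{equation}\label{eq:pos}
T_n(g)\le M(T_n(a_1),\ldots,T_n(a_p)).
\end{equation}

The following is a finite dimensional form of the supporting pencils of \cite{pal}.

\begin{lemma}\label{lem:supp}
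Let $\bX$ be a positive definite tuple on $\C^N$ and let $v\in\C^N$. There exist vectors $c_{ij}\in\C^N$, $1\le i\le p$, $1\le j\le N$, such that
\begin{equation}\label{eq:tight}
M(\bX)[v]=\sum_{i,j}X_i[c_{ij}],
\end{equation}
and such that, for every positive definite tuple $\bA$ on any space $\cH$ and every linear map $Y:\C^N\to\cH$,
\begin{equation}\label{eq:supp}
M(\bA)[Yv]\le\sum_{i,j}A_i[Yc_{ij}].
\end{equation}
\end{lemma}

\begin{proof}
The function $\bX'\mapsto M(\bX')[v]$ is concave and positively homogeneous on an open cone. A supergradient at $\bX$ thus provides Hermitian matrices $B_i$ with $M(\bX')[v]\le\sum_i\tr(B_iX_i')$ for all positive definite $\bX'$, and with equality at $\bX$. The left-hand side is nonnegative, so that $B_i\ge0$, and we may write $B_i=\sum_jc_{ij}c_{ij}^*$. This gives \eqref{eq:tight}. To get \eqref{eq:supp}, take $X_i'=Y^*A_iY+\eta I$, use Lemma~\ref{lem:tr}(i) and let $\eta\to0$.
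\end{proof}

\section{Rational approximation of weighted projections}\label{sec:rat}

Fix $\kappa>1$. Let $\cF=\cF_1\oplus\cdots\oplus\cF_p$ be a finite dimensional Hilbert space and let $\cS\subset\cF$ be a subspace. For $\tau\in(0,\infty)^p$ define $\|f\|_\tau^2=\sum_i\tau_i\|f_i\|^2$, and use the same symbol for the induced operator norm. Let $\Pi(\tau)$ be the projection onto $\cS$ that is orthogonal for this norm.

A \emph{pole set} $\Sigma$ is a finite multiset in $(\C\cup\{\infty\})\setminus[1,\kappa]$, invariant under conjugation. We denote by $\cR(\Sigma)$ the space of rational functions of one variable whose poles, counted with multiplicity, belong to $\Sigma$. We denote by $\cR_p(\Sigma)$ the span of the products $f_1(\tau_1)\cdots f_p(\tau_p)$ with $f_i\in\cR(\Sigma)$.

We say that $\Sigma$ is \emph{$\delta$-admissible} if, for every $\cF$ and $\cS$, there is a matrix function $Q(\tau)$ with entries in $\cR_p(\Sigma)$ such that, for all $\tau\in[1,\kappa]^p$, $Q(\tau)$ is a projection onto $\cS$ and
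\[
\|Q(\tau)-\Pi(\tau)\|_\tau\le\delta .
\]
With respect to $\cS$ and its $\tau$-orthogonal complement we then have $Q(\tau)=\left(\begin{smallmatrix}I&B\\0&0\end{smallmatrix}\right)$ with $\|B\|_\tau\le\delta$, so that
\begin{equation}\label{eq:Q}
\|Q(\tau)\|_\tau^2\le1+\delta^2,\qquad\|I-Q(\tau)\|_\tau^2\le1+\delta^2 .
\end{equation}

\subsection{An explicit pole set}

We first build a bounded oblique projection by averaging. We then make it nearly orthogonal by using its adjoint, in the spirit of Kerzman and Stein \cite{ks}.

\begin{theorem}\label{thm:poles}
Let $0<\delta\le1$, $J=\lceil\log_4\kappa\rceil$ and $\ell=\lceil\log_2(6/\delta)\rceil$. Let $\Sigma$ consist of the points $\pm\iunit\,2^{2j-1}$, $j=1,\ldots,J$, each with multiplicity $2\ell+1$, and of $0$ and $\infty$, each with multiplicity $\ell$. Then $\Sigma$ is $\delta$-admissible for every $p$, and
\[
|\Sigma|\le\log_2(8\kappa)\log_2(288/\delta^2).
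\]
\end{theorem}

\begin{proof}
The bound on the cardinality follows from $|\Sigma|<(2J+1)(2\ell+1)$.

Set $\sigma_j=2^{2j-1}$ and $F_j(t)=t^2/(t^2+\sigma_j^2)$ for $1\le j\le J$, and let $F_0=1$, $F_{J+1}=0$. The functions $\psi_j=F_j-F_{j+1}$, $0\le j\le J$, are nonnegative for real $t$ and sum to one. With $\varphi(u)=u/(1+u^2)$, summation by parts gives
\[
\sum_{j=0}^J\frac{4^j}{t}\psi_j(t)=\frac1t+\frac32\sum_{j=1}^J\varphi\Bigl(\frac t{\sigma_j}\Bigr),\qquad
\sum_{j=0}^J\frac{t}{4^j}\psi_j(t)=\frac t{4^J}+\frac32\sum_{j=1}^J\varphi\Bigl(\frac t{\sigma_j}\Bigr).
\]
We have $\sum_{j\in\mathbb Z}\varphi(4^ju)\le4/3$ for $u>0$. Indeed, we may assume $u\in[1/4,1]$, and then one of $u$ and $u'=1/(4u)$ is at most $1/2$. Since $\varphi(x)=\varphi(1/x)\le x$, the sum is at most
\[
\varphi(u)+\varphi(u')+\frac{u+u'}3\le\frac12+\frac25+\frac5{12}<\frac43 .
\]
It follows that
\begin{equation}\label{eq:mom}
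\sum_j4^j\psi_j(t)\le3t,\qquad\sum_j4^{-j}\psi_j(t)\le3/t,\qquad t\in[1,\kappa].
\end{equation}

For $\tau\in[1,\kappa]^p$, let $\xi$ be a random vector with independent components, where $\xi_i=4^j$ with probability $\psi_j(\tau_i)$. Define
\[
Q_0(\tau)=\mathbb E\,\Pi(\xi)=\sum_{j_1,\ldots,j_p}\psi_{j_1}(\tau_1)\cdots\psi_{j_p}(\tau_p)\,\Pi(4^{j_1},\ldots,4^{j_p}).
\]
This is a projection onto $\cS$, being an affine combination of such projections. From $\|\Pi(\xi)f\|_\xi\le\|f\|_\xi$, the Cauchy--Schwarz inequality and \eqref{eq:mom}, we get
\[
|\langle Q_0f,f'\rangle_\tau|
\le\Bigl(\mathbb E\sum_i\xi_i\|f_i\|^2\Bigr)^{1/2}
\Bigl(\mathbb E\sum_i\frac{\tau_i^2}{\xi_i}\|f'_i\|^2\Bigr)^{1/2}
\le3\|f\|_\tau\|f'\|_\tau .
\]
Therefore, with respect to $\cS$ and its $\tau$-orthogonal complement, $Q_0=\left(\begin{smallmatrix}I&B\\0&0\end{smallmatrix}\right)$ with $\|B\|_\tau^2\le8$.

Denote by $\dagger$ the adjoint for the $\tau$-inner product, and let $D=\bigoplus_i\tau_iI$. The operator
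\[
W=Q_0Q_0^\dagger=Q_0D^{-1}Q_0^*D
\]
has block form $\diag(I+BB^\dagger,0)$, and the spectrum of $I+BB^\dagger$ lies in $[1,9]$. Let $\chi(u)=\mathrm{Ch}_\ell((5-u)/4)/\mathrm{Ch}_\ell(5/4)$, where $\mathrm{Ch}_\ell$ is the Chebyshev polynomial of degree $\ell$. Then $\chi(0)=1$ and $|\chi|\le2^{1-\ell}$ on $[1,9]$. Hence
\[
Q=I-\chi(W)(I-Q_0)=\begin{pmatrix}I&\chi(I+BB^\dagger)B\\0&0\end{pmatrix}
\]
is a projection onto $\cS$, and $\|Q-\Pi\|_\tau\le2^{1-\ell}\sqrt8\le\delta$.

It remains to count the poles. Since the $\psi_j$ are real, the entries of both $Q_0$ and $Q_0^*$ belong to $\cR_p(\{\pm\iunit\sigma_1,\ldots,\pm\iunit\sigma_J\})$. The quotients $\tau_j/\tau_i$ belong to $\cR_p(\{0,\infty\})$. As $\chi$ has degree $\ell$, the entries of $Q$ belong to $\cR_p(\Sigma)$.
\end{proof}

\subsection{Zolotarev poles}

We recall a classical result of Zolotarev, see \cite[Sections 50--51]{akh}, in the quantitative form of \cite[Corollary 3.2 and proof of Corollary 4.2]{bt}. For each $m\ge1$ there is a rational function $\zeta$ of degree $m$, with all its poles in $[-\infty,0]$, such that
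\[
\frac{\max_{[1,\kappa]}|\zeta|}{\min_{[-\infty,0]}|\zeta|}\le Z_m:=4\exp\Bigl(-\frac{\pi^2m}{\log(16\kappa)}\Bigr).
\]
Here we use that the problem is M\"obius invariant and that the cross-ratio of the two intervals is $\kappa$.

\begin{theorem}\label{thm:zol}
The set $\Sigma$ of the $m$ poles of $\zeta$ is $\delta$-admissible with $\delta=p\kappa^2(m+2)^pZ_m$.
\end{theorem}

\begin{proof}
Fix all the variables except $t=\tau_i$, and use as a reference the inner product corresponding to $t=1$. Write the projection onto $\cF_i$ in blocks $P_{jl}$ with respect to $\cS\oplus\cS^\perp$. The normal equations give
\[
\Pi=\begin{pmatrix}I&(t-1)(I+(t-1)P_{11})^{-1}P_{12}\\0&0\end{pmatrix},\qquad0\le P_{11}\le I,\quad\|P_{12}\|\le1 .
\]
For $\mu\in[0,1]$, the function $f_\mu(t)=(t-1)/(1+(t-1)\mu)$ is bounded by $\kappa$ on $[1,\kappa]$ and has a single simple pole $\sigma\in[-\infty,0]$. Thus $f_\mu\cdot(1-\zeta/\zeta(\sigma))$, where $1/\infty=0$, belongs to $\cR(\Sigma)$ and differs from $f_\mu$ by at most $\kappa Z_m$ on $[1,\kappa]$. By diagonalizing $P_{11}$, we see that $\Pi$ is within $\kappa Z_m$ of a matrix function of $t$ with entries in $\cR(\Sigma)$. All the weights lie in $[1,\kappa]$, so in the unweighted operator norm the distance is at most $\kappa^{3/2}Z_m$.

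The space $\cR(\Sigma)$ has dimension $m+1$. Choose $m+1$ nodes in $[1,\kappa]$ that maximize the modulus of the interpolation determinant. By Cramer's rule the Lagrange functions are bounded by one. Hence the interpolation operator $\mathcal I_i$ in the variable $\tau_i$ has norm at most $m+1$, and $\|(1-\mathcal I_i)\Pi\|\le(m+2)\kappa^{3/2}Z_m$ on $[1,\kappa]^p$.

Set $Q=\mathcal I_1\cdots\mathcal I_p\Pi$. Since constants are reproduced, $Q(\tau)$ is an affine combination of projections onto $\cS$. The identity
\[
\Pi-Q=\sum_{i=1}^p\mathcal I_1\cdots\mathcal I_{i-1}(1-\mathcal I_i)\Pi
\]
gives $\|\Pi-Q\|\le p(m+2)^p\kappa^{3/2}Z_m$. Returning to the norm $\|\cdot\|_\tau$ costs a factor $\kappa^{1/2}$.
\end{proof}

\section{Rank of the correction}\label{sec:rank}

We say that the symbols $a_1,\ldots,a_p$ are of \emph{type $(d,\kappa)$} if
\[
a_i=\gamma_i\,a_0\,t_i,\qquad1\le t_i\le\kappa\ \text{ on }\T,\qquad\sum_{i=1}^p\deg t_i\le d,
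\]
where the $\gamma_i$ are positive constants, $a_0$ is any positive continuous function, and the $t_i$ are rational functions. The case of rational symbols is $a_0=1$. For instance, positive trigonometric polynomials of degree at most $r$ with $\max a_i\le\kappa\min a_i$ are of type $(2pr,\kappa)$.

Let $\Sigma$ be a $\delta$-admissible pole set. Consider the solutions on the Riemann sphere, with multiplicity, of the equations
\begin{equation}\label{eq:nodes}
t_i(z)=\sigma,\qquad\sigma\in\Sigma,\quad t_i\text{ nonconstant}.
\end{equation}
None of them lies on $\T$. They are symmetric under $z\mapsto1/\bar z$, because $t_i(1/\bar z)=\overline{t_i(z)}$. Hence the number $k$ of solutions in the open unit disk satisfies
\begin{equation}\label{eq:k}
k\le d|\Sigma|/2 .
\end{equation}
Let $b$ be the Blaschke product with these $k$ zeros. Let $\cR$ be the space of functions $f(t_1(z),\ldots,t_p(z))$ on $\T$, with $f\in\cR_p(\Sigma)$. It contains the constants, it is closed under conjugation, and $b\cR\subset H^\infty$.

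Fix an integer $s\ge0$, which is needed only for the quasi-Toeplitz case. For $j=0,1,2$ define
\[
\cU_j=\begin{cases}z^sb^jH^2,&n=\infty,\\[2pt]
\{x\in\cH_n:\ x\text{ and }z^{n-1}\bar x\text{ belong to }z^sb^jH^2\},&n<\infty.\end{cases}
\]
Then $\cU_2\subset\cU_1\subset\cU_0\subset\cH_n$, and
\begin{equation}\label{eq:U}
\cR\,\cU_{j+1}\subset\cU_j,\qquad\dim\cU_j^\perp\le\nu(s+jk),
\end{equation}
where orthogonal complements are taken in $\cH_n$.

Whenever Lemma~\ref{lem:supp} is applied, we set $\cF=\C^{p\times N}$ and
\[
\|f\|_z^2=\sum_{i,j}a_i(z)|f_{ij}|^2,\qquad\iota y=(yc_{ij})_{i,j}\in\cF\quad\text{for a row vector }y\in\C^{1\times N}.
\]
The constants $\gamma_i$ can be absorbed in the norms of the spaces $\cF_i$, and the factor $a_0(z)$ does not affect operator norms. Thus, for each subspace $\cS\subset\cF$, there is a projection $Q(z)$ onto $\cS$, with entries in $\cR$, that satisfies \eqref{eq:Q} in the norm $\|\cdot\|_z$ for all $z\in\T$.

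\subsection{Upper bounds}

\begin{lemma}\label{lem:bulk}
Let $G_0$ be the mean of the compressions of $T_n(a_1),\ldots,T_n(a_p)$ to $\cU_0$. Then $G_0[x]\le(1+\delta^2)T_n(g)[x]$ for all $x\in\cU_1$.
\end{lemma}

\begin{proof}
Let $\eta>0$. Choose $z_1,\ldots,z_N\in\T$ so that for each $z\in\T$ there is an index $l$ with $e^{-\eta}\le a_i(z)/a_i(z_l)\le e^\eta$ for all $i$. Apply Lemma~\ref{lem:supp} to $X_i=\diag(a_i(z_1),\ldots,a_i(z_N))$ and $v=(1,\ldots,1)^T$, and let $e_l$ be the coordinate row vectors. Equation \eqref{eq:tight} reads $\sum_lg(z_l)=\sum_l\|\iota e_l\|_{z_l}^2$. Inequality \eqref{eq:supp}, with $\cH=\C$ and $Y=e_l$, gives $g(z_l)\le\|\iota e_l\|^2_{z_l}$. So equality holds for each $l$, and consequently
\begin{equation}\label{eq:net}
\min_l\|\iota e_l\|_z^2\le e^{2\eta}g(z),\qquad z\in\T .
\end{equation}

Let $Q(z)$ be the projection associated with $\cS=\{\iota y:\ yv=0\}$, and let $\iota^+:\cS\to\{y:\ yv=0\}$ be a fixed linear right inverse of $\iota$. The row vector
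\[
y(z)=e_1-\iota^+Q(z)\iota e_1
\]
has entries in $\cR$, and $y(z)v=1$. Since $\iota(e_1-e_l)\in\cS$, we have $\iota y(z)=(I-Q(z))\iota e_l$ for every $l$. From \eqref{eq:Q} and \eqref{eq:net} we get $\|\iota y(z)\|_z^2\le(1+\delta^2)e^{2\eta}g(z)$.

For $x\in\cU_1$, the entries of $Y=xy$ belong to $\cU_0$ by \eqref{eq:U}. Thus $Y$ defines a map $\C^N\to\cU_0$ with $Yv=x$, and \eqref{eq:supp} yields
\[
G_0[x]\le\int_\T|x|^2\|\iota y\|_z^2\le(1+\delta^2)e^{2\eta}\,T_n(g)[x].
\]
We conclude by letting $\eta\to0$.
\end{proof}

Consider now the correction
\[
K=M(T_n(a_1),\ldots,T_n(a_p))-T_n(g),
\]
which is positive semidefinite by \eqref{eq:pos}. We define $\rank_\epsilon K$ as the least rank of a self-adjoint operator $R$ such that
\[
-\epsilon T_n(g)\le K-R\le\epsilon T_n(g).
\]
This relative error bound implies $\|K-R\|\le\epsilon\|g\|_\infty$. By the minimax principle, $\rank_\epsilon K$ is the least codimension of a subspace on which $K\le\epsilon T_n(g)$. When finite, it is the number of eigenvalues of $T_n(g)^{-1}K$ larger than $\epsilon$.

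\begin{theorem}\label{thm:rank}
Let $M$ be a mean, let $a_1,\ldots,a_p$ be of type $(d,\kappa)$, and let $n\le\infty$. For $0<\epsilon\le1$ we have
\[
\rank_\epsilon K\le\frac{\nu d}2\log_2(8\kappa)\log_2\frac{288}\epsilon .
\]
Moreover,
\[
\rank_\epsilon K\le(1+o(1))\,\frac{\nu d}{4\pi^2}\log(16\kappa)\log\frac1\epsilon\qquad\text{as }\epsilon\to0,
\]
where the term $o(1)$ depends only on $p$, $\kappa$ and $\epsilon$.
\end{theorem}

\begin{proof}
Take $s=0$, so that $\cU_0=\cH_n$, and let $\Sigma$ be $\sqrt\epsilon$-admissible. Lemma~\ref{lem:bulk} shows that $K\le\epsilon T_n(g)$ on $\cU_1$. Hence $\rank_\epsilon K\le\nu d|\Sigma|/2$, by \eqref{eq:k} and \eqref{eq:U}. Theorem~\ref{thm:poles} gives the first bound. The second follows from Theorem~\ref{thm:zol}, since the least $m$ with $p\kappa^2(m+2)^pZ_m\le\sqrt\epsilon$ is $(1+o(1))\log(16\kappa)\log(1/\epsilon)/(2\pi^2)$.
\end{proof}

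If the error is measured in the absolute sense, the dependence on $\kappa$ disappears and the symbols may vanish.

\begin{corollary}
Let $M$ be of geometric type, with least weight $w$, and let $n$ be finite. Let $a_1,\ldots,a_p$ be nonzero rational functions of total degree $d$, with $0\le a_i\le1$ on $\T$, and let $g=a_1^{w_1}\cdots a_p^{w_p}$. Then $K\ge0$, and for $0<\epsilon\le1$ the number of eigenvalues of $K$ larger than $\epsilon$ is at most
\[
d\Bigl(3+\frac1w\log_2\frac{2p}\epsilon\Bigr)\log_2\frac{576}\epsilon .
\]
\end{corollary}

\begin{proof}
The matrices $T_n(a_i)$ are positive definite. For $0<\eta<1$, the symbols $a_i'=\eta+(1-\eta)a_i$ are of type $(d,1/\eta)$ and satisfy $a_i\le a_i'\le1$. Let $g'$ and $K'$ be the corresponding symbol and correction. Letting $\eta\to0$ in $K'\ge0$ gives $K\ge0$.

Now take $\eta=(\epsilon/2p)^{1/w}$. Then $g'-g\le\sum_i(a_i'-a_i)^{w_i}\le\epsilon/2$, and (M1) gives $K\le K'+\frac\epsilon2I$. Since $T_n(g')\le I$, it suffices to apply Theorem~\ref{thm:rank} to $K'$ with accuracy $\epsilon/2$.
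\end{proof}

\subsection{Lower bound}

The next proof reduces the problem to a truncated convolution operator. Counting the eigenvalues of such operators by length times bandwidth is classical, see for instance \cite{lw}.

\begin{theorem}\label{thm:lower}
Let $M$ be of geometric type, $n=\infty$, $r\ge1$ and $\kappa>e^8$. Let $\rho_0=\tanh(\frac14\log\kappa)$ and
\[
a_1=\rho_0^{-1}|1-\rho_0z^r|^2,\qquad a_2=\cdots=a_p=1 .
\]
These symbols are of type $(d,\kappa)$ with $d=2r$, and for every $\epsilon>0$
\[
\rank_\epsilon K\ge\frac d2\left\lfloor\frac{\log\kappa-8}{2\pi^2}\,\log\frac{0.3\sin(\pi w_1)}{\epsilon}\right\rfloor .
\]
\end{theorem}

\begin{proof}
The type follows from $\max a_1/\min a_1=(1+\rho_0)^2/(1-\rho_0)^2=\kappa$. Write $a=a_1$ and $w=w_1$. By Lemma~\ref{lem:tr}(iii) we have $K=T(a)^w-T(a^w)$. Both $K$ and $T(a^w)$ are direct sums of $r$ copies of the operators obtained for $r=1$, so we may assume $r=1$.

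With $c=\sin(\pi w)/\pi$, the integral representation of the power $x^w$ gives
\[
K=c\int_0^\infty\sigma^w\Bigl(T\bigl((a+\sigma)^{-1}\bigr)-T(a+\sigma)^{-1}\Bigr)\,d\sigma .
\]
Write $a+\sigma=\rho+\rho^{-1}-z-z^{-1}$, where $0<\rho<\rho_0$ and
\[
\sigma=\frac{(\rho_0-\rho)(1-\rho\rho_0)}{\rho\rho_0},\qquad|d\sigma|=\frac{\rho^{-1}-\rho}{\rho}\,|d\rho| .
\]
The $(j,l)$ entries, $j,l\ge0$, of $T((a+\sigma)^{-1})$ and of $T(a+\sigma)^{-1}$ are
\[
\frac{\rho^{|j-l|}}{\rho^{-1}-\rho}\qquad\text{and}\qquad\frac{\rho^{|j-l|}-\rho^{j+l+2}}{\rho^{-1}-\rho},
\]
respectively. Hence $K[x]=c\int_0^{\rho_0}\sigma^w\rho\,|x(\rho)|^2d\rho$ for $x\in H^2$.

The map $x\mapsto f=\rho_0^{-w/2}(1-\rho_0z)^wx$ is a bijection of $H^2$, and $T(a^w)[x]=\|f\|^2$. In terms of $f$,
\[
K[x]=c\int_0^{\rho_0}\Bigl(\frac{\rho_0-\rho}{1-\rho\rho_0}\Bigr)^w\rho^{1-w}|f(\rho)|^2\,d\rho .
\]
Substitute $\rho=\tanh u$ and set $u_0=\frac14\log\kappa$. The weight becomes $\tanh^w(u_0-u)\tanh^{1-w}u$, which is at least $\tanh1$ on $[1,u_0-1]$. Therefore
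\[
K[x]\ge c\tanh(1)\,\|Vf\|^2,\qquad(Vf)(u)=\frac{f(\tanh u)}{\cosh u},
\]
where $V:H^2\to L^2[1,u_0-1]$. From the reproducing kernel of $H^2$ we see that $VV^*$ has kernel $1/\cosh(u-u')$. The Fourier transform of $1/\cosh u$ is $\pi/\cosh(\pi\omega/2)\ge\pi e^{-\pi|\omega|/2}$.

Divide $[1,u_0-1]$ into $m$ intervals of length $\Delta=(\log\kappa-8)/(4m)$, and let $\phi$ be constant on each of them. The modulus of the Fourier transform of $\phi$ is a $(2\pi/\Delta)$-periodic function times $|\sin(\omega\Delta/2)/(\omega\Delta/2)|$, and the latter is at least $2/\pi$ for $|\omega|\le\pi/\Delta$. By Parseval's identity, this band carries at least the fraction $4/\pi^2$ of $\|\phi\|^2$. It follows that $VV^*[\phi]\ge\frac4\pi e^{-\pi^2/(2\Delta)}\|\phi\|^2$ on a space of dimension $m$.

Since $VV^*$ and $V^*V$ have the same nonzero eigenvalues, the $m$th eigenvalue of $T(a^w)^{-1}K$ is at least
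\[
\frac{4\tanh1}{\pi^2}\sin(\pi w)\exp\Bigl(-\frac{2\pi^2m}{\log\kappa-8}\Bigr).
\]
The claim follows because $4\tanh(1)/\pi^2>0.3$.
\end{proof}

Fix a mean of geometric type, an even $d$ and $\kappa>e^8$. Let $r_\epsilon$ be the largest value of $\rank_\epsilon K$ over all symbols of type $(d,\kappa)$, with $n=\infty$. Theorems~\ref{thm:rank} and~\ref{thm:lower} give
\[
\frac{d(\log\kappa-8)}{4\pi^2}\le\liminf_{\epsilon\to0}\frac{r_\epsilon}{\log(1/\epsilon)}
\le\limsup_{\epsilon\to0}\frac{r_\epsilon}{\log(1/\epsilon)}\le\frac{d(\log\kappa+\log16)}{4\pi^2}.
\]

\section{Computational issues}\label{sec:comp}

\subsection{Reduction to a mean of small matrices}

We keep the notation of Section~\ref{sec:rank}, and consider positive definite quasi-Toeplitz matrices
\[
A_i=T_n(a_i)+E_i,\qquad E_i=E_i^*,\qquad E_i\,\cU_0=\{0\}.
\]
The last condition means that the nonzero entries of $E_i$ have both indices among the first $s$ or, for finite $n$, among the first $s$ and the last $s$. Let $\lambda\in(0,1]$ be such that $A_i\ge\lambda T_n(a_i)$ for all $i$. For Toeplitz matrices we take $s=0$ and $\lambda=1$.

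\begin{theorem}\label{thm:red}
Let $M$ be a mean, let $a_1,\ldots,a_p$ be of type $(d,\kappa)$, let $n\le\infty$, and let $A_i$, $s$, $\lambda$ be as above. Let $0<\epsilon\le1/2$ and let $\Sigma$ be $\delta$-admissible with $\delta=\lambda\epsilon/3$. Define
\[
\widehat G=M(A_1/\cU_2,\ldots,A_p/\cU_2),\qquad R=\widehat G/\cU_1-T_n(g)/\cU_1,
\]
where the mean is taken on $\cU_2^\perp$. Then $G=M(A_1,\ldots,A_p)$ satisfies
\[
(1-\epsilon)G\le T_n(g)+R\le(1+\epsilon)G .
\]
The size of $\widehat G$ is at most $\nu(s+d|\Sigma|)$, and $\rank R\le\nu(s+d|\Sigma|/2)$. With the pole set of Theorem~\ref{thm:poles}, both are $O\bigl(s+d\log(2\kappa)\log\frac1{\lambda\epsilon}\bigr)$, with an absolute constant.
\end{theorem}

\begin{proof}
The statements on the size and the rank follow from \eqref{eq:k} and \eqref{eq:U}. Set $T=T_n(g)$, $K=G-T$ and $\eta=\delta/\lambda=\epsilon/3$. We show that $K$ is small on $\cU_1$, that $\widehat G/\cU_1$ is close to $G/\cU_1$, and that these two facts imply the claim.

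\emph{Step 1.} We prove that
\begin{equation}\label{eq:small}
|\langle Kx,y\rangle|^2\le(\delta/\lambda)^2\,G[x]\,G[y],\qquad x\in\cU_1,\ y\in\cH_n .
\end{equation}
We may assume $\lambda<1$, since the case $\lambda=1$ follows by a limit with $\delta$ fixed. By \eqref{eq:pos} and (M1) we have $\lambda T\le G$. The operators $A_i$ and $T_n(a_i)$ have the same compression to $\cU_0$, so Lemmas~\ref{lem:tr}(i) and~\ref{lem:bulk} give
\begin{equation}\label{eq:up}
G[x]\le G_0[x]\le(1+\delta^2)T[x],\qquad x\in\cU_1 .
\end{equation}

Let $y\in\cH_n$, $u\in\cU_0$ and $q=\lambda y+(1-\lambda)u$. Since $E_iu=0$ and $-E_i\le(\lambda^{-1}-1)A_i$, we have $-E_i[q]=-\lambda^2E_i[y-u]\le\lambda(1-\lambda)A_i[y-u]$. Therefore
\[
T_n(a_i)[q]\le A_i[q]+\lambda(1-\lambda)A_i[y-u]=\lambda A_i[y]+(1-\lambda)A_i[u].
\]
Apply Lemma~\ref{lem:tr}(i) to the map $(y,u)\mapsto q$ from $\cH_n\oplus\cU_0$ to $\cH_n$. Together with \eqref{eq:pos} and (M3), it gives $T[q]\le\lambda G[y]+(1-\lambda)G_0[u]$. By \eqref{eq:up}, the quadratic form
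\[
\Phi[(y,u)]=\lambda G[y]+(1-\lambda)(1+\delta^2)T[u]-T[\lambda y+(1-\lambda)u]
\]
is nonnegative on $\cH_n\oplus\cU_1$. For $x\in\cU_1$ we have
\[
\Phi[(x,x)]\le\delta^2T[x]\le\frac{\delta^2}\lambda G[x],\qquad\Phi[(y,0)]\le\lambda G[y].
\]
The associated sesquilinear form takes the value $\lambda\langle Kx,y\rangle$ on the pair $(x,x)$, $(y,0)$. The Cauchy--Schwarz inequality gives \eqref{eq:small}.

\emph{Step 2.} We prove that
\begin{equation}\label{eq:glue}
\widehat G/\cU_1\le G/\cU_1\le(1+\delta^2/\lambda)\,\widehat G/\cU_1 .
\end{equation}
Since $A_i/\cU_2\le A_i$, Lemma~\ref{lem:tr}(i), applied to the orthogonal projection onto $\cU_2^\perp$, gives $\widehat G\le G$. This implies the first inequality.

For the second one, identify $\cU_2^\perp$ with $\C^N$ by means of a row vector $Y_0$ of orthonormal functions. Apply Lemma~\ref{lem:supp} to $X_i=A_i/\cU_2$ and to any $v\in\C^N$. By \eqref{eq:tight} and the definition of the Schur complement, there are $U_{ij}\in\cU_2$ such that the $\cF$-valued function $Z=\iota Y_0+U$ satisfies
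\[
\widehat G[Y_0v]=\mathcal E(Z),\qquad
\mathcal E(Z):=\sum_{i,j}A_i[Z_{ij}]=\int_\T\|Z\|_z^2+\sum_{i,j}E_i[Z_{ij}].
\]
Let $Q(z)$ be the projection associated with the range $\cS$ of $\iota$, and let $\iota^+$ be a linear right inverse of $\iota$ on $\cS$. Then
\[
QZ=\iota Y_0+QU=\iota Y,\qquad Y=Y_0+\iota^+QU .
\]
By \eqref{eq:U}, the entries of $Y-Y_0$ and of $QZ-Z$ belong to $\cU_1$. In particular, the terms involving the $E_i$ are the same in $\mathcal E(QZ)$ and in $\mathcal E(Z)$. From \eqref{eq:supp}, \eqref{eq:Q} and $\lambda T_n(a_i)\le A_i$ we get
\[
(G/\cU_1)[Y_0v]\le G[Yv]\le\mathcal E(QZ)\le\mathcal E(Z)+\delta^2\int_\T\|Z\|_z^2\le(1+\delta^2/\lambda)\,\widehat G[Y_0v].
\]
Both $G/\cU_1$ and $\widehat G$ vanish on $\cU_2$, so that $G/\cU_1\le(1+\delta^2/\lambda)\widehat G$. Minimizing over the cosets of $\cU_1$ gives \eqref{eq:glue}.

\emph{Step 3.} Give $\cH_n$ the inner product defined by $G$. Represent quadratic forms by block matrices with respect to the $G$-orthogonal complement of $\cU_1$ and $\cU_1$, in this order. Then $G$ is represented by $I$, $G/\cU_1$ by $\diag(I,0)$, and $T$ by $I-(K_{jl})$, where $\|K_{12}\|,\|K_{22}\|\le\eta$ by \eqref{eq:small}. The form $T+G/\cU_1-T/\cU_1-G$ is represented by
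\[
\begin{pmatrix}K_{12}(I-K_{22})^{-1}K_{21}&-K_{12}\\-K_{21}&-K_{22}\end{pmatrix},
\]
whose norm is at most $2\eta+\eta^2/(1-\eta)$. By \eqref{eq:glue}, replacing $G/\cU_1$ with $\widehat G/\cU_1$ adds at most $\delta^2/\lambda\le\eta^2$. Since $\eta\le1/6$, the total is at most $3\eta=\epsilon$.
\end{proof}

The small mean need not be computed exactly. Since $\widehat G/\cU_1\le G$, a relative error $\epsilon'$ in $\widehat G$ adds at most $\epsilon'$ to the final relative error.

\subsection{Semi-infinite matrices}

Let $n=\infty$, let the $a_i$ be rational, and let $M$ be of geometric type. In this case all the matrices in Theorem~\ref{thm:red} are explicit.

By the Fej\'er--Riesz theorem, $a_i=|h_i|^2$ on $\T$, where $h_i$ is rational, has no zeros or poles in the closed disk, and $h_i(0)>0$. Then $g=|h|^2$ with $h=h_1^{w_1}\cdots h_p^{w_p}$.

Let $\alpha_1,\ldots,\alpha_N$, with $N=s+2k$, be the list formed by $s$ zeros, then the zeros of $b$, and then the zeros of $b$ again. The Takenaka--Malmquist functions
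\[
\phi_j(z)=\frac{\beta_j}{1-\bar\alpha_jz}\prod_{l<j}\frac{z-\alpha_l}{1-\bar\alpha_lz},\qquad\beta_j=\sqrt{1-|\alpha_j|^2},
\]
form an orthonormal basis of $\cU_2^\perp$. The first $s+k$ of them span $\cU_1^\perp$, and the first $s$ are $1,\ldots,z^{s-1}$. In this basis, the compression to $\cU_2^\perp$ of the multiplication by $z$ is the lower triangular matrix $S$ with
\begin{equation}\label{eq:S}
S_{jj}=\alpha_j,\qquad S_{jl}=\beta_j\beta_l\prod_{l<m<j}(-\bar\alpha_m),\quad j>l .
\end{equation}
If $f$ is analytic on the closed disk, the compression of the multiplication by $f$ is $f(S)$. We refer to \cite{gmr} for these standard facts.

Since $h_i\,\cU_2=\cU_2$, for $x\in\cU_2^\perp$ we have
\[
(T(a_i)/\cU_2)[x]=\min_{u\in\cU_2}\|h_ix+h_iu\|^2=\|h_i(S)x\|^2 .
\]
Moreover $A_i/\cU_2=T(a_i)/\cU_2+E_i$, because $E_i$ vanishes on $\cU_2$. In the same way $T(g)/\cU_1=h(S_1)^*h(S_1)$, where $S_1$ is the leading block of $S$ of size $s+k$. Theorem~\ref{thm:red} thus takes the form of Algorithm~\ref{alg}.

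\begin{algorithm}[ht]
\caption{Correction of a geometric mean of semi-infinite matrices}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Rational symbols $a_i$, corrections $E_i$ of size $s$, the numbers $\kappa$, $\lambda$, $\epsilon$.
\ENSURE A matrix $(R_{jl})$ of size $s+k$ such that $T(g)+\sum_{j,l}R_{jl}\phi_j\phi_l^*$ lies between $(1-\epsilon)G$ and $(1+\epsilon)G$.
\STATE Take $\Sigma$ from Theorem~\ref{thm:poles} with $\delta=\lambda\epsilon/3$, solve \eqref{eq:nodes} in the unit disk, and form $S$ by \eqref{eq:S}.
\STATE Form $X_i=h_i(S)^*h_i(S)+E_i$, where $E_i$ is padded with zeros.
\STATE Compute $\widehat G=M(X_1,\ldots,X_p)$, and partition it with $\widehat G_{11}$ of size $s+k$.
\STATE Return $\widehat G_{11}-\widehat G_{12}\widehat G_{22}^{-1}\widehat G_{21}-h(S_1)^*h(S_1)$.
\end{algorithmic}
\end{algorithm}

In the following count we assume exact arithmetic. As usual, we charge $O(N^3)$ operations for an eigenvalue problem or an elementary function of a matrix of size $N$.

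\begin{corollary}
Let $a_1,\ldots,a_p$ be trigonometric polynomials of degree at most $r$, with $1\le a_i\le\kappa$, where $r\ge1$ and $\kappa\ge2$. Let $0<\epsilon\le1/2$. The Karcher mean of $T(a_1),\ldots,T(a_p)$, with equal weights, can be computed to relative accuracy $\epsilon$, in the form $T(g)+\sum_{j,l}R_{jl}\phi_j\phi_l^*$, with
\[
O\Bigl(pN^3\bigl(r+\log\kappa\,\log(N\kappa/\epsilon)\bigr)\Bigr)\quad\text{operations},\qquad N=O\bigl(pr\log\kappa\log(1/\epsilon)\bigr).
\]
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg} with accuracy $\epsilon/2$. Steps 1, 2 and 4 require the roots of $O(p\log\kappa)$ polynomials of degree at most $2r$, and $O(pr)$ products, inverses and fractional powers of matrices of size at most $N$. This amounts to $O(prN^3)$ operations.

The spectra of the $X_i$ lie in $[1,\kappa]$. By \cite[Theorem 1]{flst}, the Richardson iteration of \cite{bi}, started at the arithmetic mean and with the largest step size allowed there, has after $j$ steps a squared Frobenius error at most
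\[
N\kappa^2(\log\kappa)^2\Bigl(1-\frac1{2+4\log\kappa}\Bigr)^j .
\]
Since $\widehat G\ge I$, relative accuracy $\epsilon/2$ in Step 3 is reached in $O(\log\kappa\log(N\kappa/\epsilon))$ steps, each of cost $O(pN^3)$.
\end{proof}

The normalization $a_i\ge1$ is no restriction, since the Karcher mean is homogeneous in each variable.

\section{Means of finite quasi-Toeplitz matrices}\label{sec:fin}

Theorems~\ref{thm:rank} and~\ref{thm:red} hold for every finite $n$. In particular, they do not require the corrections in the two corners to be separated, a condition on which the efficiency of the approach in \cite[Section 5]{bim} depends.

For finite $n$, the space $\cU_j^\perp$ is spanned by the vectors of the first $n$ Taylor coefficients of $\phi_1,\ldots,\phi_{s+jk}$, together with the same vectors reversed and conjugated. These vectors are generated by first order recurrences. If the columns of $V_j$ are an orthonormal basis of $\cU_j^\perp$, then
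\[
T_n(a)/\cU_j=V_j\bigl(V_j^*T_n(a)^{-1}V_j\bigr)^{-1}V_j^*
\]
for every positive symbol $a$.

The inverse of a nonsingular Toeplitz matrix can be applied to a vector in $O(n\log n)$ operations, after a preprocessing of cost $O(n\log^2n)$ \cite{bgy}. Suppose that the zeros of $b$ and the entries of $T_n(a_i)$ and $T_n(g)$ are given, and let $N=s+2k$. Then the correction $R$ of Theorem~\ref{thm:red} is obtained in factored form with
\[
O\bigl(pn(\log^2n+N^2)\bigr)
\]
operations, plus one evaluation of $M$ on matrices of size at most $2N$.

\section{Conclusions and open issues}\label{sec:conc}

For scalar symbols of type $(d,\kappa)$, every mean satisfying (M1)--(M3) of Toeplitz matrices is Toeplitz up to a correction whose relative numerical rank is linear in $d$ and logarithmic in $\kappa$ and in $1/\epsilon$. For semi-infinite matrices and means of geometric type the estimate is sharp. The correction is obtained from the symbol $g$ and from one mean of small matrices, which solves for this class of symbols the computational problem raised in \cite{bim}.

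Some questions remain. We have not tested Algorithm~\ref{alg} numerically, nor analyzed it in floating point arithmetic, and an adaptive choice of the poles may give smaller matrices than our a priori choice. The constant $1/(4\pi^2)$ is proved for $\epsilon\to0$ with $p$ and $\kappa$ fixed, and we do not know whether it holds uniformly as $\kappa$ and $1/\epsilon$ grow. Finally, our proofs use in an essential way that the symbols commute, and they leave open the dependence on $\kappa$ for block Toeplitz matrices.

\end{document}
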